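# Convergence of Multipliers in Ordered Subspace Clustering with Unbounded Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the linearised alternating direction method for Ordered Subspace Clustering (OSC) converges to a KKT point, multipliers included, for every nondecreasing penalty sequence with $\mu_{k+1}/\mu_k\to1$ and $\sum_k1/\mu_k=\infty$. No strong convexity, uniqueness or strict complementarity is assumed. Without such assumptions, earlier results for unbounded penalties give convergence of the primal variables only. The theorem extends to all sums of Euclidean norms, and the KKT residual tends to zero for every real-valued convex semialgebraic regulariser. Counterexamples show that the series must diverge, that no limiting ratio bound above one suffices, and that convexity alone is not enough.

## 1. Introduction

Alternating direction methods are often run with a penalty parameter $\mu_k$ that grows during the computation. A large penalty enforces the constraints, but it also amplifies the constraint error that is added to the multiplier. Since the multiplier is what certifies optimality, it matters whether it still converges.

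Tierney, Guo and Gao [1] introduced such a method, v-LADMAP, for segmenting sequential data. With data matrix $X$, difference matrix $R$ and linearisation constants $\eta_z>\|R\|^2$ and $\eta_J>1$, their main theorem [1, Theorem 2] asserts that the iterates $(Z^k,J^k,Y^k)$ converge to a KKT point whenever

$$\mu_{k+1}-\mu_k\ge\frac{\|X\|^2}{\eta_z-\|R\|^2}.\tag{1}$$

This forces $\mu_k\to\infty$. The Lyapunov function in their proof weights the multiplier error by $\mu_k^{-2}$, so it does not control $Y^k$ in the limit. In fact Section 5 shows that (1) is not sufficient.

The main contribution of this paper is a corrected and stronger theorem. We remove (1), admit $\eta_J=1$, and prove that the whole triple converges to a KKT point if $\sum_k1/\mu_k=\infty$ and the penalty satisfies a mild growth condition. Every linear schedule $\mu_k=\mu_0+\beta k$ qualifies, whatever its slope. The result holds for every data matrix, even when neither the solution nor the multiplier is unique.

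## 2. Prior and Related Work

### 2.1. Bounded Penalties

Lin, Liu and Su [2] proved that their linearised method LADMAP converges to a KKT point for bounded nondecreasing penalties. For a fixed penalty, gradient steps on a smooth term and larger step sizes are treated in [3–6]. These proofs use a norm that controls primal and dual errors together.

### 2.2. Unbounded Penalties

Lin, Chen and Ma [7, Theorems 2 and 3] identified $\sum_k1/\mu_k=\infty$ as the condition for primal convergence in robust PCA. The closest earlier work is that of Lin, Liu and Li [8, Theorems 2 and 3], who extended this to the parallel linearised method LADMPSAP for objectives with bounded subgradients. They point out that they do not obtain convergence of the multipliers [8, Remark 1].

Tang and Toh [9, Theorem 3.5] prove convergence of the multipliers for a proximal ADMM, allowing extended-valued functions and nonmonotone penalties. Their penalty can increase only if one block is strongly convex, and then at most linearly, with a slope limited by the modulus. The OSC objective is not strongly convex when the samples are linearly dependent, which is the situation subspace clustering models.

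### 2.3. Borrowed Techniques

Lemmas 1 and 2, the primal convergence argument in Lemma 3 and the idea of Proposition 1 follow [1, 2, 7, 8]. Inequality (11) perturbs the residual monotonicity of He and Yuan [10]. Comparing iterates with a flow and then invoking a Sard theorem is familiar from stochastic approximation [11, 12]. Here the comparison is made at all small time scales, using a rescaled energy modelled on those of Giga and Kohn [13] and Weiss [14]. Lemma 8 adapts the argument that Fejér monotonicity with respect to a ball gives finite length [15, Chapter 5].

## 3. Ordered Subspace Clustering

Let $X$ have $N$ columns, let $\lambda_1,\lambda_2>0$, and define $R\in\mathbb R^{N\times(N-1)}$ by $ZR=[z_2-z_1,\dots,z_N-z_{N-1}]$. The relaxed OSC problem of [1] is

$$\min_{Z,J}\ \tfrac12\|X-XZ\|_F^2+\lambda_1\|Z\|_1+\lambda_2\|J\|_{1,2}\quad\text{s.t.}\quad J=ZR,\tag{2}$$

where $\|J\|_{1,2}$ is the sum of the Euclidean norms of the columns. We study the more general problem

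$$\min_{x=(Z,J)}\ F(x)=g(Z)+f(Z)+h(J)\quad\text{s.t.}\quad Mx:=AZ+BJ=0\tag{3}$$

in finite-dimensional Euclidean spaces. Throughout, $f,g,h$ are real-valued and convex, $\nabla g$ is $L$-Lipschitz, the linear map $M$ is onto, and a minimiser exists. A nonzero right-hand side can be removed by translation. Problem (2) is the case $AZ=-ZR$, $B=I$, $L=\|X\|^2$, with $g,f,h$ its three terms in order.

A *KKT point* is a pair $(x,Y)$ with $Mx=0$ and $-M^*Y\in\partial F(x)$. Since $F$ is real-valued, every minimiser belongs to a KKT point. The *KKT residual* of $(x^k,Y^k)$ is

$$\operatorname{res}_k=\|Mx^k\|+\operatorname{dist}\big(-M^*Y^k,\partial F(x^k)\big).$$

## 4. Solving the Objective Function

### 4.1. Update Rules

Fix $\eta_z>\|A\|^2$, a positive $\eta_J\ge\|B\|^2$, and penalties $0<\mu_0\le\mu_1\le\cdots$. From any $(Z^0,J^0,Y^0)$, v-LADMAP repeats the following steps.

1. With $\widetilde Y^k=Y^k+\mu_k(AZ^k+BJ^k)$, set
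$$Z^{k+1}=\arg\min_Z\ f(Z)+\langle\nabla g(Z^k)+A^*\widetilde Y^k,Z\rangle+\tfrac{\eta_z\mu_k+L}2\|Z-Z^k\|^2.$$
2. With $\widehat Y^k=Y^k+\mu_k(AZ^{k+1}+BJ^k)$, set
$$J^{k+1}=\arg\min_J\ h(J)+\langle B^*\widehat Y^k,J\rangle+\tfrac{\eta_J\mu_k}2\|J-J^k\|^2.$$
3. Set $Y^{k+1}=Y^k+\mu_kMx^{k+1}$.

Step 2 is the update on which the convergence analysis of [1] is based, see [1, Lemma 1]. The closed form printed in the derivation of their algorithm agrees with it for $\eta_J=1$ but differs for $\eta_J>1$. We always mean Step 2.

### 4.2. Conditions on the Penalty

We use two conditions.

- **(C1)** $\sum_k1/\mu_k=\infty$.
- **(C2)** There is $\Gamma<\infty$ such that, for each fixed $T$, $\mu_{k+T}\le\Gamma\mu_k$ for all sufficiently large $k$.

Condition (C2) holds if $\mu_{k+1}/\mu_k\to1$. It also holds if the penalty changes only by a fixed factor, at iterations whose spacing tends to infinity.

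Write $\gamma_k=\mu_k/\mu_{k-1}$. Under (C2) these ratios are bounded, and for each fixed $T$,

$$\sum_{j=k+1}^{k+T}(\gamma_j-1)\le\Gamma\quad\text{for all large }k.\tag{4}$$

### 4.3. Convergence Analysis

Assume (C1) and (C2). Constants $C$ may depend on the problem and the run, but not on iteration indices or window lengths.

Put $P=\eta_zI-A^*A\succ0$ and $Q=\eta_JI-B^*B\succeq0$, and introduce the inner product

$$x\cdot x'=\langle PZ,Z'\rangle+\eta_J\langle J,J'\rangle,\qquad|x|^2=x\cdot x.$$

Define

$$v^k=(a^k,b^k)=\mu_k(x^{k+1}-x^k),\qquad c^k=Y^{k+1}-Y^k,$$

$$\rho_k^2=|v^k|^2+\|c^k\|^2,\qquad d^k=(P^{1/2}a^k,\ Q^{1/2}b^k,\ c^k-Bb^k).$$

Thus $\|d^k\|^2=\rho_k^2-2\langle Bb^k,c^k\rangle$.

**Lemma 1.** *For $k\ge0$, or $k\ge1$ where $c^{k-1}$ appears,*

$$\widehat Y^k=\widetilde Y^k+Aa^k=Y^{k+1}-Bb^k,\quad\widetilde Y^k=Y^k+\gamma_kc^{k-1},\quad Mv^k=c^k-\gamma_kc^{k-1},\tag{5}$$

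$$-\nabla g(Z^k)-A^*\widehat Y^k-\big(P+\tfrac L{\mu_k}I\big)a^k\in\partial f(Z^{k+1}),\qquad-B^*\widehat Y^k-\eta_Jb^k\in\partial h(J^{k+1}),\tag{6}$$

$$\operatorname{res}_{k+1}\le C\rho_k,\qquad\rho_k\le C(\|d^k\|+\|d^{k+1}\|).\tag{7}$$

*Proof.* The identities (5) follow from the definitions, and (6) states the optimality conditions of Steps 1 and 2. Together they give the first bound in (7).

Since $\gamma_{k+1}c^k=(c^{k+1}-Bb^{k+1})-Aa^{k+1}$, we have $\|c^k\|\le C\|d^{k+1}\|$. Also $\|Bb^k\|\le\|c^k\|+\|d^k\|$ and $\eta_J\|b^k\|^2=\|Q^{1/2}b^k\|^2+\|Bb^k\|^2$. This gives the second bound. ∎

**Lemma 2.** *For $x=(Z,J)\in\ker M$ and any $Y$, let*

$$s_k(x,Y)=|x^k-x|^2+L\mu_k^{-1}\|Z^k-Z\|^2+\mu_k^{-2}\|Y^k-Y\|^2.$$

*Then*

$$s_{k+1}(x,Y)+\frac2{\mu_k}\Big(F(x^{k+1})+\langle Y,Mx^{k+1}\rangle-F(x)\Big)+\frac{\|d^k\|^2}{\mu_k^2}\le s_k(x,Y).\tag{8}$$

*Proof.* Convexity and smoothness give

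$$g(Z^{k+1})-g(Z)\le\langle\nabla g(Z^k),Z^{k+1}-Z\rangle+\tfrac L2\|Z^{k+1}-Z^k\|^2.$$

Add the subgradient inequalities from (6). The bracket in (8) is then at most

$$\mu_k^{-1}\langle Y-Y^{k+1}+Bb^k,c^k\rangle-v^k\cdot(x^{k+1}-x)+\tfrac L2\big(\|Z^k-Z\|^2-\|Z^{k+1}-Z\|^2\big).$$

Multiply by $2/\mu_k$ and use $2\langle p'-p,p'-q\rangle=\|p'-q\|^2-\|p-q\|^2+\|p'-p\|^2$ for the $Y$ and $x$ terms. This gives (8) with $\mu_k$ in place of $\mu_{k+1}$ in $s_{k+1}$. Since $\mu_{k+1}\ge\mu_k$, the claim follows. ∎

**Lemma 3.** *The sequences $Y^k$ and $\rho_k$ are bounded, and $x^k$ converges to a minimiser $x^\infty$. If $\mu_k$ is bounded, then $\rho_k\to0$ and $(x^k,Y^k)$ converges to a KKT point.*

*Proof.* At a KKT point the bracket in (8) is nonnegative. Hence $s_k$ is nonincreasing there and $x^k$ is bounded.

If $\mu_k$ is bounded, then $Y^k$ is bounded and $d^k\to0$. By (7), $\rho_k\to0$ and every accumulation point is a KKT point. Monotonicity of $s_k$ at such a point gives convergence.

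Now let $\mu_k\to\infty$. The subgradients in (6) are bounded, so

$$(\eta_z+L/\mu_k)a^k=-A^*\widetilde Y^k+O(1),\qquad\eta_Jb^k=-B^*\widehat Y^k+O(1).\tag{9}$$

By (5),

$$Y^{k+1}=G_k\big((1+\gamma_k)Y^k-\gamma_kY^{k-1}\big)+O(1),$$

where $G_k\to G=G_BG_A$, with $G_A=I-AA^*/\eta_z\succ0$ and $G_B=I-BB^*/\eta_J\succeq0$.

The matrix $G$ is similar to $G_A^{1/2}G_BG_A^{1/2}$, whose eigenvalues lie in $[0,1]$. An eigenvector $y$ of the latter with eigenvalue $1$ would satisfy $A^*y=0$ and $B^*y=0$, which is impossible because $M$ is onto. For $m\in[0,1)$ the roots of $\lambda^2-2m\lambda+m$ have modulus $\sqrt m$. Therefore $\begin{pmatrix}2G&-G\\I&0\end{pmatrix}$ has norm less than some $\kappa<1$ in a suitable operator norm.

In that norm, the transition matrix of $(Y^k,Y^{k-1})$ is bounded by $\kappa e^{C(\gamma_k-1)}$ for large $k$. By (4), a sufficiently late product of $T$ consecutive transition matrices has norm at most $\kappa^Te^{C\Gamma}$. Choosing $T$ to make this less than $1/2$ shows that $Y^k$ is bounded. Then (5) and (9) bound $\rho_k$.

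In particular $Mx^{k+1}=c^k/\mu_k\to0$. Summing (8) at a KKT point and using (C1) shows that a subsequence of $x^k$ converges to a minimiser $x^\infty$. If $Y^*$ is a multiplier for $x^\infty$, then $s_k(x^\infty,Y^*)$ is nonincreasing and tends to zero along this subsequence. Hence $x^k\to x^\infty$. ∎

For Lemmas 4–8 assume $\mu_k\to\infty$. The main task is to show that the scaled steps $v^k$ vanish. To do this we regard them as velocities of a curve.

Equip $V=\ker M$ with the inner product $x\cdot x'$, and let $\bar x^k$ be the corresponding orthogonal projection of $x^k$ onto $V$. Then $|x^k-\bar x^k|\le C/\mu_k$. Put $t_k=\sum_{j<k}1/\mu_j$, and let $\bar x(t)$ be the piecewise linear curve with $\bar x(t_k)=\bar x^k$. It is Lipschitz on $[0,\infty)$ and tends to $x^\infty$. For $p,u\in V$ and $\ell>0$ write

$$F_{p,\ell}(u)=\frac{F(p+\ell u)-F(p)}\ell.$$

Subdifferentials of functions on $V$ are taken with respect to $x\cdot x'$.

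Call $(k_n,\ell_n)$ *admissible* if $k_n\to\infty$, $0<\ell_n\le1$ and $\mu_{k_n}\ell_n\to\infty$. For such a sequence define

$$\xi_n(r)=\frac{\bar x(t_{k_n}-r\ell_n)-\bar x^{k_n}}{\ell_n}\quad(0\le r\le2),\qquad\Phi_n=F_{\bar x^{k_n},\ell_n}.$$

Both vanish at $0$ and are equi-Lipschitz on bounded sets. A subsequence therefore converges locally uniformly to a pair $(\xi,\Phi)$ with $\xi$ Lipschitz and $\Phi$ convex. We call this pair a *blow-up*.

**Lemma 4.** *Every blow-up satisfies $\xi'(r)\in\partial\Phi(\xi(r))$ almost everywhere. The function $W(r)=\Phi(\xi(r))/r-|\xi(r)|^2/(2r^2)$ satisfies $W(1)\ge\frac12|\xi(1)|^2$ and, almost everywhere,*

$$rW'(r)=\Big|\xi'-\frac\xi r\Big|^2+\frac{\xi'\cdot\xi-\Phi(\xi)}r,\tag{10}$$

*where both terms on the right are nonnegative.*

*Proof.* Define $i_n$ by $t_{i_n}\le t_{k_n}-2\ell_n<t_{i_n+1}$, so that $i_n\to\infty$. Fix $T$ and take $n$ large. If $k_n\le i_n+T$, then $\mu_{i_n}\ell_n\ge\mu_{k_n}\ell_n/\Gamma$. Otherwise

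$$2\ell_n\ge\sum_{j=i_n+1}^{i_n+T}\mu_j^{-1}\ge T/(\Gamma\mu_{i_n}).$$

As $T$ is arbitrary, $\varepsilon_n:=1/(\mu_{i_n}\ell_n)\to0$.

Fix $u\in V$ and $0<r<r'<2$. Sum (8), with $x=\bar x^{k_n}+\ell_nu$ and $Y=0$, over the indices $j$ with $t_{k_n}-r'\ell_n\le t_j<t_{k_n}-r\ell_n$. Drop the terms in $d^j$ and divide by $\ell_n^2$.

The rescaled time steps are at most $\varepsilon_n$. Replacing $x^j$ by $\bar x^j$ causes a total error $O(\varepsilon_n)$. The last two terms of $s_j/\ell_n^2$ are $O(1/\mu_{i_n})$ and $O(\varepsilon_n^2)$. In the limit we obtain

$$|\xi(r)-u|^2+2\int_r^{r'}\big(\Phi(\xi(\tau))-\Phi(u)\big)\,d\tau\le|\xi(r')-u|^2.$$

Where $\xi$ is differentiable, dividing by $r'-r$ and letting $r'\downarrow r$ gives $\Phi(\xi)-\Phi(u)\le\xi'\cdot(\xi-u)$ for all $u$. This is the first claim.

Consequently $\tau\mapsto\Phi(\xi(\tau))-\xi'(r)\cdot\xi(\tau)$ is minimal at $\tau=r$, so $(\Phi\circ\xi)'=|\xi'|^2$ almost everywhere. Differentiating $W$ now gives (10). Its last term is nonnegative by the subgradient inequality with $u=0$. Finally $\Phi(\xi(1))=\int_0^1|\xi'|^2\ge|\xi(1)|^2$. ∎

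The next lemma shows that the levels at which (10) nearly vanishes cannot fill an interval. It uses the following standard facts [16, 17].

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of $\theta\in(0,1)$ has a limit as $\theta\downarrow0$. A positive one is asymptotic to $\kappa\theta^q$ for some $\kappa>0$ and $q\in\mathbb Q$.
- A semialgebraic set is a finite union of connected smooth manifolds.

Let $F^0:V\to\mathbb R$ be convex and semialgebraic. Call $\alpha\in\mathbb R$ *$\theta$-critical at $p$* if there are $\ell\in(0,1]$ and $w\in V$ such that

$$\big|\tfrac12|w|^2-\alpha\big|\le\theta,\qquad F^0_{p,\ell}(w)\le|w|^2+\theta,\qquad F^0_{p,\ell}(u)\ge w\cdot u-\theta\ \text{ for all }|u|\le1.$$

**Lemma 5.** *For every closed ball $K\subset V$ and every nondegenerate interval $\mathcal I$ there is $\theta>0$ such that, at each $p\in K$, some $\alpha\in\mathcal I$ is not $\theta$-critical.*

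*Proof.* Otherwise there is a semialgebraic map $p:(0,1)\to K$ such that every $\alpha\in\mathcal I$ is $\theta$-critical at $p(\theta)$. For each $\alpha$ choose semialgebraic witnesses $\ell_\alpha(\theta)$ and $w_\alpha(\theta)$. As $\theta\downarrow0$,

$$w_\alpha(\theta)\to w_\alpha,\qquad|w_\alpha|^2=2\alpha,\qquad\ell_\alpha(\theta)\sim\kappa_\alpha\theta^{q_\alpha},$$

with $\kappa_\alpha>0$ and rational $q_\alpha\ge0$. Since $\mathcal I$ is uncountable, infinitely many $\alpha$ share one exponent $q$.

The limit $\Psi(u)=\lim_{\theta\downarrow0}F^0_{p(\theta),\theta^q}(u)$ exists for every $u$ and defines a convex semialgebraic function. The convergence is locally uniform because the functions are equi-Lipschitz on bounded sets. If $q_\alpha=q$, passing to the limit in the definition of criticality gives

$$\Psi(\kappa_\alpha w_\alpha)\le\kappa_\alpha|w_\alpha|^2,\qquad\Psi(u)\ge w_\alpha\cdot u\ \text{ for }|u|\le\kappa_\alpha.$$

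As $\Psi(0)=0$, the point $w_\alpha$ lies in the semialgebraic set

$$\Sigma=\{w\in\partial\Psi(0):\ (\tilde w-w)\cdot w\le0\text{ for all }\tilde w\in\partial\Psi(0)\}.$$

Along a smooth curve $w(t)$ in $\Sigma$, the function $\tau\mapsto w(\tau)\cdot w(t)$ is maximal at $\tau=t$, so $w'(t)\cdot w(t)=0$. Thus $|w|$ is constant on each of the finitely many connected manifolds that make up $\Sigma$. This contradicts $|w_\alpha|^2=2\alpha$ for infinitely many $\alpha$. ∎

From now on suppose that

**(S)** $F=F_1+F_2$, where $F_1$ is convex and continuously differentiable and $F_2$ is convex and semialgebraic.

The central step is that the mean velocity over long windows vanishes.

**Lemma 6.** *Let $\omega_T=\limsup_{i\to\infty}|\bar x^{i+T}-\bar x^i|/(t_{i+T}-t_i)$. Then $\omega_T\to0$ as $T\to\infty$.*

*Proof.* Suppose not. Then we can choose $T_n\to\infty$ and $k_n\to\infty$ such that $\ell_n=t_{k_n}-t_{k_n-T_n}\le1$ and $|\xi_n(1)|$ is bounded away from zero. The sequence is admissible because $\mu_{k_n}\ell_n\ge T_n$. Consider the continuous functions

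$$W_n(\ell)=\frac{F(\bar x(t_{k_n}-\ell))-F(\bar x^{k_n})}\ell-\frac{|\bar x(t_{k_n}-\ell)-\bar x^{k_n}|^2}{2\ell^2}.$$

By Lemma 4, after passing to a subsequence, $W_n(\ell_n)\ge3\delta$ for some $\delta>0$. Since $\bar x(t)$ converges, $W_n\to0$ uniformly on compact subsets of $(0,1]$.

Apply Lemma 5 to $F^0(x)=\langle\nabla F_1(x^\infty),x\rangle+F_2(x)$, a ball containing all $\bar x^k$, and $\mathcal I=[\delta,2\delta]$. We obtain $\theta>0$ and numbers $\alpha_n\in\mathcal I$ that are not $\theta$-critical at $\bar x^{k_n}$.

For large $n$, let $\ell_n'$ be the largest $\ell\in[\ell_n,1]$ with $W_n(\ell)=\alpha_n$. Then $\ell_n'\to0$, the sequence $(k_n,\ell_n')$ is admissible, and eventually $W_n(2\ell_n')<\alpha_n$. Pass to a subsequence along which $\alpha_n\to\alpha$ and $(k_n,\ell'_n)$ has a blow-up $(\xi,\Phi)$. For this blow-up, $W(2)\le\alpha=W(1)$.

Both terms in (10) must therefore vanish almost everywhere on $[1,2]$. Hence there is $w$ with $\xi(r)=rw$ and $\Phi(rw)=r|w|^2$ on $[1,2]$. Since $w\in\partial\Phi(rw)$ for almost every such $r$,

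$$\alpha=\tfrac12|w|^2,\qquad\Phi(w)=|w|^2,\qquad\Phi(u)\ge w\cdot u\ \text{ for all }u\in V.$$

As $\nabla F_1$ is continuous, $\bar x^{k_n}\to x^\infty$ and $\ell_n'\to0$, the functions $F^0_{\bar x^{k_n},\ell_n'}$ also converge locally uniformly to $\Phi$. For large $n$, the pair $(\ell_n',w)$ then shows that $\alpha_n$ is $\theta$-critical at $\bar x^{k_n}$, a contradiction. ∎

We now pass from mean velocities to individual steps.

**Lemma 7.** *We have $\rho_k\to0$, and hence $\operatorname{res}_k\to0$.*

*Proof.* By (6),

$$-M^*\widehat Y^k-(Pa^k+e^k,\ \eta_Jb^k)\in\partial F(x^{k+1}),$$

where $e^k=L(Z^{k+1}-Z^k)-\nabla g(Z^{k+1})+\nabla g(Z^k)=O(1/\mu_k)$. Let $\Delta$ denote the backward difference in $k$. Monotonicity of $\partial F$ gives

$$\langle\Delta\widehat Y^k,Mv^k\rangle+\Delta v^k\cdot v^k+\langle\Delta e^k,a^k\rangle\le0.$$

By (5), $\Delta\widehat Y^k=c^k-B\Delta b^k$ and $Mv^k=\Delta c^k-(\gamma_k-1)c^{k-1}$. Moreover

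$$2\Delta v^k\cdot v^k+2\langle c^k-B\Delta b^k,\Delta c^k\rangle=\rho_k^2-\rho_{k-1}^2+\|\Delta d^k\|^2.$$

It follows that

$$\rho_k^2-\rho_{k-1}^2+\|\Delta d^k\|^2\le C(\rho_k+\rho_{k-1})\big((\gamma_k-1)\rho_{k-1}+\mu_k^{-1}\big).\tag{11}$$

In particular $\rho_k\le(1+C(\gamma_k-1))\rho_{k-1}+C/\mu_k$.

Fix $T\ge2$ and $n\ge1$. By (4), (11) and boundedness of $\rho_k$, for all large $k$,

$$\sum_{j=k-nT+1}^k\|\Delta d^j\|^2\le C,\qquad\rho_k\le C\min_{k-nT\le j\le k}\rho_j+o(1).\tag{12}$$

Here $o(1)$ refers to $k\to\infty$, and $C$ is independent of $n$ and $T$.

On a window $i\le j<i+T$ we have

$$\sum_j\frac{v^j}{\mu_j}=\bar x^{i+T}-\bar x^i+O(1/\mu_i),\qquad\Big\|\sum_j\frac{c^j}{\mu_j}\Big\|\le\frac C{\mu_i}.$$

The second estimate is summation by parts, using bounded $Y^j$ and monotone $\mu_j$. The total weight $\sum_j1/\mu_j$ is at least $T/(\Gamma\mu_i)$ for large $i$. Since $d^j$ is linear in $(v^j,c^j)$, its weighted mean over every sufficiently late window has norm at most $C(\omega_T+1/T)$.

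Split $k-nT,\dots,k-1$ into $n$ windows. By (12), in one of them the squared differences of consecutive $d^j$ sum to at most $C/n$. By Cauchy–Schwarz, every $d^j$ in that window lies within $C\sqrt{T/n}$ of the weighted mean. Applying (7) at the first index of the window, and then (12), gives

$$\limsup_{k\to\infty}\rho_k\le C\big(\omega_T+1/T+\sqrt{T/n}\big).$$

Let $n\to\infty$ and then $T\to\infty$. ∎

It remains to exclude drift along the set of multipliers.

**Lemma 8.** *If $F_2(x)=\sum_{i=1}^m\|D_ix-p_i\|$, with linear maps $D_i$ and Euclidean norms, then $Y^k$ converges.*

*Proof.* By Lemma 7 there are $q_i^k\in\partial\|\cdot\|(D_ix^k-p_i)$ with

$$\nabla F_1(x^\infty)+M^*Y^k+\sum_iD_i^*q_i^k\to0.$$

All accumulation points of the bounded sequence $(Y^k,q^k)$ lie in the convex set

$$\Omega=\Big\{(Y,q):\ q_i\in\partial\|\cdot\|(D_ix^\infty-p_i),\ \ \nabla F_1(x^\infty)+M^*Y+\sum_iD_i^*q_i=0\Big\}.$$

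Let $S$ be the set of indices $i$ for which $\|q_i\|<1$ somewhere on $\Omega$. For these indices $D_ix^\infty=p_i$. By averaging, there are $(Y^*,q^*)\in\Omega$ and $\kappa>0$ with $\|q_i^*\|\le1-2\kappa$ for all $i\in S$.

For $i\notin S$, the values of $q_i$ on $\Omega$ form a convex subset of the unit sphere, hence a single point. Thus $q_i^k\to q_i^*$. With $D=(D_i)_{i\in S}$ we obtain

$$M^*(Y^k-Y^*)+D^*(q_S^k-q_S^*)\to0.\tag{13}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal N=\{y:M^*y\in\operatorname{ran}D^*\}$, and put $y^k=\Pi(Y^k-Y^*)$. The space $\mathcal N$ is the kernel of $M^*$ followed by projection onto $\ker D$. By (13), the image of $Y^k-Y^*$ under this map tends to zero, so $Y^k-Y^*-y^k\to0$.

The vector $M^*y^k+D^*(q_S^k-q_S^*)$ lies in $\operatorname{ran}D^*$ and tends to zero. It therefore equals $D^*\varepsilon^k$ for some $\varepsilon^k\to0$.

Put $\zeta^k=\mu_{k-1}D(x^k-x^\infty)$. Then $\langle q_i^k,\zeta_i^k\rangle=\|\zeta_i^k\|$ for $i\in S$. Step 3 gives $y^k-y^{k-1}=\mu_{k-1}\Pi M(x^k-x^\infty)$. Hence, for large $k$,

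$$\tfrac12\big(\|y^k\|^2-\|y^{k-1}\|^2\big)\le\langle y^k-y^{k-1},y^k\rangle=-\langle\zeta^k,q_S^k-q_S^*-\varepsilon^k\rangle\le-\kappa\sum_{i\in S}\|\zeta_i^k\|.$$

Thus $\sum_k\|\zeta^k\|<\infty$. By the definition of $\mathcal N$, the map $\Pi M$ vanishes on $\ker D$, so $\|y^k-y^{k-1}\|\le C\|\zeta^k\|$. Therefore $y^k$ converges, and so does $Y^k$. ∎

**Theorem 1.** *Apply v-LADMAP to (3), with parameters as in Section 4.1, from any starting point. Assume (C1), (C2) and (S).*

1. *The iterates $x^k$ converge to a minimiser, and $\mu_k(x^{k+1}-x^k)$, $Y^{k+1}-Y^k$ and $\operatorname{res}_k$ tend to zero. The sequence $(x^k,Y^k)$ is bounded and all its accumulation points are KKT points.*
2. *If $F_2$ is a finite sum of Euclidean norms of affine maps, then $(x^k,Y^k)$ converges to a KKT point.*

*In particular, consider any instance of (2), with $\eta_z>\|R\|^2$, $\eta_J\ge1$ and nondecreasing penalties satisfying (C2). Then $(Z^k,J^k,Y^k)$ converges to a KKT point from every starting point if and only if $\sum_k1/\mu_k=\infty$.*

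*Proof.* Lemma 3 covers bounded penalties. For unbounded penalties, claim 1 follows from Lemmas 3 and 7 and closedness of the graph of $\partial F$. Claim 2 then follows from Lemma 8. Both regularisers in (2) are sums of Euclidean norms of linear maps, which gives sufficiency in the last statement. Necessity is Proposition 1 below. ∎

### 4.4. Other Variants

Claims 1 and 2 cover the constraint $\operatorname{diag}(Z)=0$, by restricting $Z$ to that subspace. Claim 2 also covers isotropic total variation and overlapping group penalties, while claim 1 covers the nuclear norm.

The LADMPSAP iteration of [8], with blocks $A_i$ and constants $\eta_i>n\|A_i\|^2$, is another special case. Take $g=0$, $L=0$ and a trivial $J$-space, and give $Z=(x_1,\dots,x_n)$ the inner product $\sum_i\eta_i\langle x_i,x_i'\rangle$. Then $\|A\|^2\le\sum_i\|A_i\|^2/\eta_i<1$, and $\eta_z=1$ reproduces their updates. Under (C2), Theorem 1 thus supplies for sums of norms the multiplier convergence missing in [8, Remark 1].

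## 5. Counterexamples

### 5.1. Summable Reciprocals

**Proposition 1.** *Suppose $\sum_k1/\mu_k<\infty$. On every instance of (2) there is a starting point from which $Z^k$ does not converge to a minimiser. For $X=I$ and small $\lambda_1$, one may take $Z^0=0$.*

*Proof.* Let $\sigma_k=\eta_z\mu_k+L$ and $m_k=\|(Z^k-I)\mathbf 1\|$. Multiply the optimality condition of Step 1 on the right by $\mathbf 1$. Since $R^\top\mathbf 1=0$, the multiplier disappears and

$$m_{k+1}\ge(1-L/\sigma_k)m_k-\lambda_1N^{3/2}/\sigma_k.$$

Hence $m_k\ge\kappa m_0-\lambda_1N^{3/2}\sum_j\sigma_j^{-1}$, where $\kappa=\prod_j(1-L/\sigma_j)>0$. The set of minimisers is bounded, so a large $m_0$ proves the first claim.

If $X=I$, the KKT conditions give $\|(Z^*-I)\mathbf 1\|\le\lambda_1N^{3/2}$ for the minimiser $Z^*$. Since $Z^0=0$ gives $m_0=\sqrt N$, the second claim follows for small $\lambda_1$. ∎

The penalties $\mu_k=2^k\mu_0$ satisfy (1) for large $\mu_0$. So [1, Theorem 2] fails as stated, whichever $J$-update is used.

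### 5.2. Geometric Bursts

Adding (C1) to (1) does not repair the statement. Nor can (C2) be replaced by a bound $\limsup\mu_{k+1}/\mu_k\le\gamma$ with $\gamma>1$, or by a fixed spacing between multiplicative increases.

**Proposition 2.** *Let $\eta_z>4$, $\eta_J\ge1$, $\gamma>1$, $\beta\ge0$ and an integer $T\ge1$ be given. There are an instance of (2) with a unique KKT point, a starting point, and penalties satisfying (C1) for which $Y^k$ diverges. Each penalty update is either $\mu_{k+1}=\mu_k+\beta$ or $\mu_{k+1}=\gamma\mu_k\ge\mu_k+\beta$, and updates of the second kind are at least $T$ iterations apart. For $\beta=1/(\eta_z-4)$, condition (1) holds.*

*Proof.* Take $X=I$ and $\lambda_1=1/(2N)$, and note that $\|R\|^2<4$. Put $Z^*=\mathbf 1\mathbf 1^\top/(2N)$, and let $Y^*$ be the unique solution of $Y^*R^\top=\mathbf 1\mathbf 1^\top/N-I$. Choose $\lambda_2$ larger than every column norm of $Y^*$. Then $(Z^*,0,Y^*)$ is the unique KKT point.

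Let $\nu=2\sin(\pi/(2N))$ be the least singular value of $R$, with unit vectors $u,w$ satisfying $Rw=\nu u$ and $R^\top u=\nu w$. Consider iterates

$$Z^k=Z^*+(\chi_k/\mu_k)uu^\top,\qquad J^k=0,\qquad Y^k=Y^*-y_kuw^\top.$$

While $(\chi_k,y_k)$ is small and $\mu_k\ge1$, the entries of $Z^{k+1}$ are positive and $J^{k+1}=0$. The form is then preserved, with

$$\chi_{k+1}=\gamma_{k+1}\frac{(\eta_z-\nu^2)\chi_k-\nu y_k}{\eta_z+1/\mu_k},\qquad y_{k+1}=y_k+\frac{\nu\chi_{k+1}}{\gamma_{k+1}}.\tag{14}$$

Write $m=1-\nu^2/\eta_z=\cos^2\phi$ with $0<\phi<\pi/2$. Up to $O(1/\mu_0)$, a step with an additive update acts by

$$H=\begin{pmatrix}m&-\nu/\eta_z\\ \nu m&m\end{pmatrix}.$$

A diagonal similarity turns $H$ into $\cos\phi$ times the rotation by $\phi$, so its spectral radius is less than one.

A *cycle* of $T-1$ additive updates followed by one multiplicative update acts by $\operatorname{diag}(\gamma,1)H^T$, up to an error of the same order. Choose $N$ so large that $T\phi\le\pi/2$ and $\gamma m^T>1$. The cycle matrix has determinant $\gamma m^T$ and trace

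$$(1+\gamma)\cos^T\!\phi\,\cos T\phi\in[0,(1+\gamma)m^T].$$

Its characteristic polynomial at $1$ is thus at least $1-m^T>0$. Real eigenvalues are positive and on the same side of $1$, and complex ones have equal modulus. In both cases they lie outside the unit circle.

For large $\mu_0$, additive steps therefore contract uniformly in one fixed norm, and cycles expand uniformly in another. Start with $0<\|(\chi_0,y_0)\|<\delta$ and alternate two phases:

1. Run cycles until the norm is at least $\delta$.
2. Take additive steps until the norm is below $\delta$ and this phase has added at least $1$ to $\sum1/\mu_k$.

Each phase is finite, and the state never exceeds $C\delta$, with $C$ independent of $\delta$. For small $\delta$, (14) remains valid throughout, and (C1) holds. If $y_k$ converged, (14) would give first $\chi_k\to0$ and then $y_k\to0$. But the norm is at least $\delta$ infinitely often. ∎

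### 5.3. General Convex Regularisers

**Proposition 3.** *There is an instance of (3) with $f=g=0$ and $h$ convex and Lipschitz such that $Y^k$ diverges for $\mu_k=\beta(k+1)$, for all sufficiently large $\beta$ and a suitable starting point.*

*Proof.* Let $Z\in\mathbb R$, $J\in\mathbb R^2$, $Mx=J-(Z,0)$, $L=0$, $\eta_z=2$ and $\eta_J=1$. With $\alpha_n=2^{-n}$, put

$$h(J)=\sup_{n\ge1}\big\{2\alpha_nJ_1-\alpha_n^2+(-1)^nJ_2\big\}.$$

Then $0\le h(J)\le J_1^2+|J_2|$, and the minimisers are the feasible points with $Z\le0$. For $q\in\partial h(J)$ and $t>|J_1|+|J_2|^{1/2}$ we have $0\le q_1t\le h(J+(t,0))\le5t^2$. Hence $|q_1|\le5(|J_1|+|J_2|^{1/2})$.

Start from $Z^0=1$, $J^0=(1,0)$ and $-Y^0\in\partial h(J^0)$. Then $-Y^k\in\partial h(J^k)$ for every $k$. It follows that $\|Mx^k\|$ and $|Z^{k+1}-Z^k|=|\widetilde Y_1^k|/(2\mu_k)$ are at most $C/\mu_k$. Using (5) and the bound on $q_1$, we obtain

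$$|Z^{k+1}-Z^k|\le C\big(|Z^k|+\mu_k^{-1/2}\big)/\mu_k,$$

with $C\ge1$ independent of $\beta\ge1$. For $\beta\ge16C$, induction gives

$$Z^k\ge(k+1)^{-1/4},\qquad|Z^{k+1}/Z^k-1|\le\frac1{8(k+1)}.$$

By Lemma 3, $Z^k\to0$.

Let $k_n$ be the first index with $Z^{k_n}\le\alpha_n$. Then $Z^{k_n}/\alpha_n\to1$ and $\|Mx^{k_n}\|=O(\alpha_n^4)$. The $i$-th affine function in $h$ equals $J_1^2-(J_1-\alpha_i)^2+(-1)^iJ_2$. At $J^{k_n}$ the $n$-th function therefore exceeds all the others by at least $(\frac14-o(1))\alpha_n^2$. For large $n$, $h$ agrees with it near $J^{k_n}$, so $Y_2^{k_n}=(-1)^{n+1}$. ∎

## 6. Conclusion

We have shown that v-LADMAP converges to a KKT point of every OSC problem under (C1) and (C2), with no cap on the penalty and no regularity assumption on the solution. Under (C2), condition (C1) is also necessary, and no geometric growth bound can replace (C2). Two questions remain open: what happens for growth between (C2) and geometric, and whether the multipliers converge to a single point for every semialgebraic regulariser.

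## References

[1] S. Tierney, Y. Guo, J. Gao, Segmentation of subspaces in sequential data, arXiv:1504.04090.

[2] Z. Lin, R. Liu, Z. Su, Linearized alternating direction method with adaptive penalty for low-rank representation, NIPS, 2011.

[3] L. Condat, A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013).

[4] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013).

[5] M. Li, D. Sun, K.-C. Toh, A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization, arXiv:1412.1911.

[6] Y. Li, M. Yan, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139.

[7] Z. Lin, M. Chen, Y. Ma, The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices, arXiv:1009.5055.

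[8] Z. Lin, R. Liu, H. Li, Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning, arXiv:1310.5035.

[9] T. Tang, K.-C. Toh, Self-adaptive ADMM for semi-strongly convex problems, arXiv:2310.00376.

[10] B. He, X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, Numer. Math. 130 (2015).

[11] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005).

[12] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020).

[13] Y. Giga, R. V. Kohn, Asymptotically self-similar blow-up of semilinear heat equations, Comm. Pure Appl. Math. 38 (1985).

[14] G. S. Weiss, A homogeneity improvement approach to the obstacle problem, Invent. Math. 138 (1999).

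[15] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[16] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[17] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
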